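# How Far Do Zero Labels Go? An Asymptotic Completeness Theorem for Unlabeled Data in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When only part of an offline dataset carries rewards, one can fit a reward model or, as in unlabeled data sharing (UDS), fill in zeros. Can a reward model succeed on a class of rewards where zeros cannot? We study this question in the large-sample limit, with the weight on the zeros annealed and the labeling pattern arbitrary and unknown.

Fix a distribution of observations and any class of binary rewards. Suppose that every one-step accept-or-decline problem over this class has a consistent learner. We prove that planning with a histogram average of zero-filled rewards is then consistent in every finite-action MDP whose pooled data are exploratory and whose dynamics are known or have a density. The class enters only through a deterministic weight schedule. We characterize the learnable classes exactly, and extend the result to real-valued classes closed under clipping.

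We also compare UDS with any universally consistent reward predictor. For data with bounded density, one schedule makes the limiting overestimation of UDS, in the worst case over labeling patterns, no larger than the predictor's on every binary reward. Real-valued rewards cost a logarithmic factor. The schedules may decay slowly, and these two theorems do not compare rates.

## 1 Introduction

Offline reinforcement learning (RL) often starts from a large pool of transitions, of which annotators have scored only some. The scored transitions are rarely representative: an annotator may mark a few successful grasps and ignore everything else. Any method that fills in the missing rewards then faces two risks. If it underestimates rewards where labels exist, it discards good behavior. If it overestimates rewards elsewhere, the planner seeks out the errors.

Yu et al. (2022) found that filling in zeros often matches or beats learned reward models. Their bound contains a reward-bias term, and their comparison with reward prediction is informal. Later theory removes the bias by learning a pessimistic reward model from a class of bounded complexity (Hu et al., 2023; Li et al., 2023a). This leaves open whether reward modeling enlarges the set of learnable reward classes at all.

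We show that, for binary rewards and exploratory pools, it does not. We give each zero a weight $\lambda_n\to0$, which makes the bias vanish. The difficulty is overestimation. Every individual reward tolerates a slow enough schedule, but a class may contain uncountably many rewards, and every schedule fails on some reward. We show how to extract one adequate schedule from the existence of any successful algorithm.

Our contributions are as follows.

1. **Completeness and characterization (Theorem 4.2).** A binary or clipping-closed reward class is learnable from exploratory pools if and only if annealed UDS learns it, given known or consistently estimated dynamics. This happens exactly when a one-sided Lebesgue density theorem holds at a common rate over the class.
2. **Dominance (Theorem 4.3).** For data with bounded density, every predictor whose bias always vanishes is matched or beaten by some UDS schedule in limiting worst-case overestimation, simultaneously on all binary rewards.
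3. **A finite-sample companion (Proposition 4.5).** For binary rewards, adapting known selective-learning arguments shows that zero labels cost only polynomially many more samples, if the fitted function class may depend on the competing algorithm.

## 2 Related Work

**Offline RL.** Guarantees under partial coverage usually assume function classes of bounded complexity (Xie et al., 2021; Zhan et al., 2022), and optimal selection among classes can be impossible (Lee et al., 2022). Giegrich et al. (2023) extend the consistency theorem of Stone (1977) to policy evaluation under continuity and coverage. Our characterization assumes neither bounded complexity nor continuity.

**RL with unlabeled data.** UDS and its combination with reweighting are due to Yu et al. (2022), building on Yu et al. (2021). Sachdeva et al. (2020) impute the minimum reward in bandits with deficient support. The closest guarantees are those of Hu et al. (2023), for linear MDPs, and Li et al. (2023a), for classes with finite covering numbers. Li et al. (2023b) explain robustness to wrong rewards through favorable bias in the data, and Zhang et al. (2026) study which transitions to label. We know of no earlier necessary and sufficient condition on the reward class, and no comparison of UDS with all learners.

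**Learning under selective labels.** Treating unlabeled points as negatives is classical (Liu et al., 2002). Our two errors are one-sided versions of those in learning under arbitrary covariate shift (Goldwasser et al., 2020; Kalai and Kanade, 2021). Our proofs borrow a device from topological criteria for consistent inference (Le Cam and Schwartz, 1960; Dembo and Peres, 1994): group instances by the time after which a procedure is accurate, then take weak limits.

## 3 Preliminaries

**Offline RL.** An MDP has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, dynamics $P$, an initial law $\rho$ and a discount $\gamma\in[0,1)$. Its mean reward is
$$R_0(s,a)+\omega(s,a)\,r(\phi(s,a)).$$
Here $\phi$ is a known map into a standard Borel observation space $\mathcal X$, and $R_0,\omega\ge0$ are known, with $R_0+\omega\le1$. The function $r:\mathcal X\to[0,1]$ is unknown. The usual setting has $\phi$ the identity, $R_0=0$ and $\omega=1$.

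We write $d^\pi$ for the normalized occupancy and $J_r(\pi)\in[0,1]$ for the normalized return. All maps and procedures are measurable, and procedures may be randomized.

**Partly labeled data.** The pool contains $n$ independent transitions with $(s,a)\sim\sigma$ and $s'\sim P(\cdot\mid s,a)$. Let $\nu$ be the law of $x=\phi(s,a)$. With probability $f(x)$, a transition receives a label $y\in[0,1]$ of mean $r(x)$. Given $x$, labeling is independent of the rest of the transition. The *labeling pattern* $f:\mathcal X\to[0,1]$ is arbitrary and unknown.

A *problem* specifies everything except $r$, $f$ and the label noise. It is *exploratory* if $\rho\otimes\#\ll\sigma$ and $(\sigma P)\otimes\#\ll\sigma$, where $\#$ is counting measure on $\mathcal A$. For $\gamma>0$, this holds whenever $\sigma$ is the occupancy of a policy that gives every action positive probability. It places no restriction on the labels.

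**Consistency.** A learner is *consistent on a class* $\mathcal R$ if, for every $r\in\mathcal R$, every $f$ and every label noise,
$$\liminf_n\mathbb E\,J_r(\hat\pi_n)\ \ge\ J^\dagger:=\sup_\pi J_{r\mathbf 1\{f>0\}}(\pi).$$
It must therefore match every policy that earns its unknown rewards where labels can occur.

The simplest problems are the *screening problems*, indexed by a measurable $B\subseteq\mathcal X$ and $b\in[0,1]$. The agent sees $x\sim\nu$ and accepts or declines. Accepting a point of $B$ pays $r(x)$, and everything else pays $b$. Formally, $\mathcal S=\mathcal X$, $\phi(s,a)=s$, $\gamma=0$, $\rho=P(\cdot\mid s,a)=\nu$, and logged actions are uniform. These problems are exploratory.

**Reward predictors.** A predictor maps the observations and available labels to a function $\hat r_n:\mathcal X\to[0,1]$. Its two errors are
$$\mathrm{Bias}_n=\mathbb E\int f\,(r-\hat r_n)_+\,d\nu,\qquad \mathrm{Over}_n=\mathbb E\int(\hat r_n-r)_+\,d\nu .$$
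Its *exploitability* is
$$\mathrm{Ex}(\nu,r)=\sup_{f,\ \text{noise}}\ \limsup_n\ \mathrm{Over}_n .$$

## 4 How Much Can Zero Labels Learn?

Fix nested finite partitions $\mathcal P_n$ that generate the Borel sets of $\mathcal X$, with $|\mathcal P_n|\le n$ and $|\mathcal P_n|/n\to0$. On $[0,1]^d$ we use dyadic cubes. A *schedule* is a deterministic sequence $\lambda_n\in(0,1]$ with $\lambda_n\to0$ and $|\mathcal P_n|/(n\lambda_n^2)\to0$.

*Annealed UDS* gives each unlabeled transition reward zero and weight $\lambda_n$. On a cell $C$ containing $n_L(C)$ labeled and $n_U(C)$ unlabeled observations, it sets
$$\hat r_n=\frac{\text{sum of the labels in }C}{n_L(C)+\lambda_n n_U(C)},\qquad 0/0:=0. \tag{1}$$
With $\lambda_n=1$, this is the effective reward of Yu et al. (2022). Its bias vanishes for every schedule (Lemma A.1).

The learner returns an optimal policy for $\hat r_n$ and a dynamics estimate $\hat P_n$. The weights apply only to rewards. Throughout, we require
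$$\mathbb E\int\|\hat P_n(\cdot\mid s,a)-P(\cdot\mid s,a)\|_{\rm TV}\,d\sigma\to0. \tag{2}$$
This holds if $P$ is known. It also holds for an unweighted histogram estimate whenever $P$ has a density with respect to a known probability measure (Appendix A.2).

**Proposition 4.1 (From rewards to policies).** *Consider an exploratory problem in which (2) holds. If $\mathrm{Bias}_n\to0$ and $\mathrm{Over}_n\to0$, then planning with $(\hat r_n,\hat P_n)$ gives $\liminf_n\mathbb EJ_r(\hat\pi_n)\ge J^\dagger$.*

### 4.1 Characterizing the Learnable Reward Classes

Let $E_n$ denote averaging over the cells of $\mathcal P_n$ under $\nu$. Call $\mathcal R$ *clipping-closed* if it contains the constant $t$ and the function $\min(r,t)$ for every $r\in\mathcal R$ and rational $t\in(0,1]$.

**Theorem 4.2 (Completeness of zero labels).** *Fix $\nu$. Let $\mathcal R$ be any nonempty class of $\{0,1\}$-valued rewards, or any clipping-closed class. The following are equivalent.*

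*(a) Every screening problem has a learner consistent on $\mathcal R$. The learner may know $\nu$, $\mathcal R$ and the problem.*

*(b) There are $\beta_n\in(0,1]$ with $\beta_n\to0$ such that, for every $r\in\mathcal R$ and rational $t\in(0,1]$,*
$$\nu\big(r<t\ \text{ and }\ E_n\mathbf 1\{r\ge t\}\ge\beta_n\big)\to0 .$$

*(c) For some schedule, annealed UDS has $\mathrm{Ex}(\nu,r)=0$ for all $r\in\mathcal R$.*

*(d) For some schedule, annealed UDS is consistent on $\mathcal R$ in every exploratory problem with observation law $\nu$, given (2).*

*The implications (b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(a) hold for every class of $[0,1]$-valued rewards.*

The proof is in Appendix A.3. For binary rewards, (b) says that the density of successes around a typical failure vanishes at a rate common to the class. Since (a) does not mention partitions, their choice does not matter.

To see the idea, suppose that only successes are labeled. A thin, finely scattered success set then resembles a large success region that is rarely labeled. A consistent learner must eventually accept the large region and decline most of the space around the thin set. Its ability to do both limits how finely the class can scatter successes. Compactness turns that limit into a schedule.

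Table 1 summarizes four consequences, proved in Appendix A.5.

**Table 1.** Where consistency is possible.

| Reward class | Annealed UDS | Any learner | Case |
|---|---|---|---|
| Closed success sets; upper semicontinuous rewards | ✓ | ✓ | I |
| Countable unions of totally bounded classes | ✓ | ✓ | II |
| Open success sets, $\nu$ Lebesgue | ✗ | ✗ | III |
| Countable unions of learnable binary classes | ✓ | ✓ | IV |

**(I) Closed success sets.** On $[0,1]^d$, the upper semicontinuous rewards satisfy (b) for every $\nu$.

**(II) Finite covering numbers.** Every countable union of classes that are totally bounded in $L^1(\nu)$ satisfies (c). This includes VC classes and the union over all finite ReLU architectures with clipped outputs.

**(III) Open success sets.** Under Lebesgue measure on $[0,1]^d$, indicators of open sets violate (a). Complementation is an $L^1$ isometry between open and closed sets. So no condition on $L^1$ covering numbers can characterize learnability.

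**(IV) Combining classes.** Suppose each of countably many binary classes is learnable, possibly by unrelated algorithms. Then their union is learnable, without any selection among those algorithms.

The restriction on real-valued classes in Theorem 4.2 cannot simply be dropped. Appendix A.5 gives a counterexample.

### 4.2 Can a Reward Predictor Be Harder to Exploit than UDS?

We next compare methods one reward at a time, with no reward class. Fix a probability measure $m$ on $\mathcal X$, and consider all $\nu$ with $d\nu/dm$ bounded. The bound need not be known, and any single $\nu$ is covered by taking $m=\nu$.

Call a predictor *label-consistent* if $\mathrm{Bias}_n\to0$ for all such $\nu$ and all $r$, $f$ and noise. Every universally consistent regression method qualifies. The predictor may also use the unlabeled observations in any way.

**Theorem 4.3 (Dominance).** *For any countable collection of label-consistent predictors, there is one schedule such that, for each predictor in the collection and every $\nu$ with bounded density,*
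$$\mathrm{Ex}_{\rm UDS}(\nu,r)\le\mathrm{Ex}_{\rm pred}(\nu,r)\qquad\text{for every binary }r,$$
$$\mathrm{Ex}_{\rm UDS}(\nu,r)\le\mathrm{Ex}_{\rm pred}(\nu,r)\,\ln\frac{e}{\mathrm{Ex}_{\rm pred}(\nu,r)}\qquad\text{for every }r:\mathcal X\to[0,1].$$
*The second bound is read as $0$ when $\mathrm{Ex}_{\rm pred}=0$. Both bounds also hold for every schedule that is eventually at least as large.*

The proof is in Appendix A.4. The theorem turns a counterexample for UDS into a counterexample for the predictor, which gives a strict separation.

**Corollary 4.4 (Strict dominance).** *Let $m$ be Lebesgue measure on $[0,1]^d$. For each label-consistent predictor, the schedule in Theorem 4.3 can be chosen so that, for every $\epsilon>0$, some binary $r$ has $\mathrm{Ex}_{\rm pred}(m,r)\ge1-\epsilon$ and $\mathrm{Ex}_{\rm UDS}(m,r)=0$.*

Annealed UDS is itself label-consistent, so no schedule is best. It is the family of schedules that cannot be improved on.

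### 4.3 What Remains at Finite Sample Sizes?

A fixed histogram can converge far more slowly than a good reward model. For binary rewards, fitting the zero-filled labels with a suitable class reduces the gap to a polynomial. The next result combines the enumeration of labelings in Benedek and Itai (1991) with the intersection argument of Goldwasser et al. (2020).

Suppose a supervised algorithm maps $n$ fully labeled observations to $g:\mathcal X\to[0,1]$ with $\mathbb E\int|g-r|\,d\nu\le\alpha$, where $\alpha\in(0,1]$ is known. Run it on all $2^n$ labelings of $n$ pool observations, obtaining a class $\mathcal G$.

Take $N$ further transitions, and let $z_i$ be the label if there is one and $0$ otherwise. With $\lambda=1/\lceil\alpha^{-1/2}\rceil$, let $\hat r$ minimize
$$\frac1N\sum_{i=1}^N\Big[z_i\big(1-g(x_i)\big)+\lambda(1-z_i)\,g(x_i)\Big]+\lambda^2k \tag{3}$$
over $k\ge0$ and pointwise minima $g$ of $k$ members of $\mathcal G$. The empty minimum is $1$.

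**Proposition 4.5.** *If $r$ is binary and $N\ge(n+1)/\alpha$, then $\mathrm{Bias}+\mathrm{Over}\le12\sqrt\alpha$ for every labeling pattern.*

The proof is in Appendix A.6. We make no claim that (3) can be minimized efficiently.

## 5 Discussion

For binary and clipping-closed classes, all the prior knowledge needed for consistency fits into one sequence of weights on zero labels. A reward model can speed up learning or recover rewards beyond the labeled support. It cannot make an additional such class learnable against the benchmark $J^\dagger$.

The main results are asymptotic, and their schedules depend on the class or on the competing predictor. The policy guarantees require an exploratory pool and condition (2), which we have not established for unknown deterministic dynamics on continuous spaces. Whether a similarly simple family is complete when the dynamics are also only partly covered remains open.

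## A Proofs

### A.1 Notation and Three Lemmas

We ignore cells of measure zero. The population version of (1) on a cell $C$ is
$$\bar r_n=\frac{z_C}{w_C},\qquad z_C=\int_Cfr\,d\nu,\qquad w_C=\int_C\big(f+\lambda_n(1-f)\big)\,d\nu .$$
We have $w_C\ge\int_Cf\,d\nu$ and $w_C\ge\lambda_n\nu(C)$. Hence $\bar r_n\le1$ and, for every $t\ge0$,
$$\bar r_n\le t+\frac{\nu(C\cap\{r\ge t\})}{\lambda_n\nu(C)}\quad\text{on }C. \tag{4}$$

Given $\beta_n\to0$ in $(0,1]$, call a schedule *adapted* to $\beta$ if $\lambda_n\ge\sqrt{\beta_n}$ for all large $n$. One example is $\lambda_n=\max\{\sqrt{\beta_n},(|\mathcal P_n|/n)^{1/4}\}$.

**Lemma A.1.** *For every schedule and all $\nu$, $r$, $f$ and noise, both $\mathbb E\int|\hat r_n-\bar r_n|\,d\nu$ and $\mathbb E\int_{f>0}|\hat r_n-r|\,d\nu$ tend to zero.*

*Proof.* Let $Z_C$ and $W_C$ be the numerator and denominator of (1), divided by $n$. Their means are $z_C$ and $w_C$, and their variances are at most $\nu(C)/n$. Since $\hat r_nW_C=Z_C$ and $\hat r_n\in[0,1]$,
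$$\lambda_n\nu(C)\,|\hat r_n-\bar r_n|\le|\hat r_nw_C-z_C|\le|W_C-w_C|+|Z_C-z_C| .$$
Taking expectations and summing with Cauchy–Schwarz bounds the first quantity by $2\lambda_n^{-1}\sqrt{|\mathcal P_n|/n}\to0$.

By martingale convergence, $E_n(fr)\to fr$ and $E_nf\to f$ almost everywhere. So $\bar r_n\to r$ almost everywhere on $\{f>0\}$, and bounded convergence gives the second claim. ∎

It therefore suffices to study overestimation for $\bar r_n$. Below, "weak" refers to the weak topology of $L^2(m)$, in which bounded, weakly closed sets are compact.

With Bernoulli labels, a record is a pair $(x,o)$ with $o\in\{\emptyset,0,1\}$. If $u=d\nu/dm$, its law is given by the densities
$$p=(p_\emptyset,p_0,p_1)=\big(u(1-f),\ uf(1-r),\ ufr\big).$$

**Lemma A.2.** *Let a procedure map $n$ records to a $[0,1]$-valued function on $\mathcal X$, and let $T_n[p]$ be its expected output. Then $(p,h)\mapsto\int T_n[p]\,h\,dm$ is weakly continuous on bounded sets.*

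*Proof.* The quantity is a finite sum, over $(o_1,\dots,o_n)$, of terms
$$\int\Phi(x,x_1,\dots,x_n)\,h(x)\prod_ip_{o_i}(x_i)\,dm^{\otimes(n+1)}$$
with $\Phi$ bounded. Such a term is weakly continuous when $\Phi$ is a finite sum of products of one-variable functions. These sums are dense in $L^2(m^{\otimes(n+1)})$. By Cauchy–Schwarz, the resulting approximation is uniform on bounded sets. ∎

For nonnegative $g,h\in L^2(m)$ and $\beta>0$, define
$$\Psi_{n,\beta}(g,h)=\sum_{C\in\mathcal P_n}\min\Big\{\frac1\beta\int_Cg\,dm,\ \int_Ch\,dm\Big\}.$$

**Lemma A.3 (A common rate).** *Let $\mathcal W_1,\mathcal W_2,\dots$ be weakly compact sets of nonnegative pairs, with $\int_{g>0}h\,dm\le q_i$ for all $(g,h)\in\mathcal W_i$. Then there are $\beta_n\to0$ in $(0,1]$ such that $\limsup_n\Psi_{n,\beta_n}(g,h)\le q_i$ for every $i$ and every $(g,h)\in\mathcal W_i$.*

*Proof.* Fix $\beta$. Each $\Psi_{n,\beta}$ is weakly continuous. It is nonincreasing in $n$, because a sum of minima is at most the minimum of the sums. By $L^1$ martingale convergence,
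$$\Psi_{n,\beta}(g,h)\to\int\min(g/\beta,h)\,dm\le\int_{g>0}h\,dm .$$
The relatively open sets $\{\Psi_{n,1/j}<q_i+1/j\}$ thus increase with $n$ and cover $\mathcal W_i$. By compactness, one of them contains $\mathcal W_i$.

Choose $n_1<n_2<\cdots$ so that this containment holds for all $i\le j$ and $n\ge n_j$. Set $\beta_n=1/j$ for $n_j\le n<n_{j+1}$, and $\beta_n=1$ for $n<n_1$. ∎

### A.2 From Rewards to Policies: Proof of Proposition 4.1

Define the bounded function
$$e_n=(\hat r_n-r)_+\circ\phi+\big(r\mathbf 1\{f>0\}-\hat r_n\big)_+\circ\phi+\frac{\gamma}{1-\gamma}\|\hat P_n-P\|_{\rm TV}.$$
Then $\mathbb E\int e_n\,d\sigma\to0$. For the middle term, the expected integral is at most $\mathrm{Bias}_n/\eta+\nu(0<f<\eta)$ for every $\eta>0$.

By the simulation lemma, replacing $P$ by $\hat P_n$ changes the return of $\pi$ by at most $\frac\gamma{1-\gamma}\int\|\hat P_n-P\|_{\rm TV}\,dd^\pi$. Apply this to $\hat\pi_n$ and to a comparator, and use the optimality of $\hat\pi_n$ in the estimated MDP. This gives
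$$J^\dagger-J_r(\hat\pi_n)\le2\sup_\pi\int e_n\,dd^\pi .$$

Let $\xi_0=\rho\otimes\#$ and $\xi_{j+1}=(\xi_jP)\otimes\#$. The finite measure $\xi_j$ dominates the time-$j$ law of every policy. The problem is exploratory, so $\xi_j\ll\sigma$ by induction. Hence $\mathbb E\int e_n\,d\xi_j\to0$ for each $j$. For every $T$,
$$\sup_\pi\int e_n\,dd^\pi\le\sum_{j<T}\int e_n\,d\xi_j+\gamma^T\|e_n\|_\infty .$$
Take expectations, let $n\to\infty$, and then let $T\to\infty$. ∎

**Condition (2) for transition densities.** Suppose $P$ has a density with respect to a known probability measure $\kappa$. Take nested generating partitions $\mathcal Q_n$ of $\mathcal S$ with $|\mathcal Q_n|^2/n\to0$. For each cell and action, use the empirical next-cell frequencies, and spread the mass within cells according to $\kappa$. Use $\kappa$ itself where there are no data.

The population version has as its density the cell average of the true density under $\sigma\otimes\kappa$. It converges in $L^1$ by martingale convergence. The calculation in Lemma A.1 bounds the sampling error by $O\big(\sqrt{|\mathcal A||\mathcal Q_n|^2/n}\big)$.

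### A.3 Completeness: Proof of Theorem 4.2

**(b)$\Rightarrow$(c).** Take a schedule adapted to $\beta$ and an integer $L$. Remove the sets in (b) for $t=1/L,2/L,\dots,1$. Their total measure tends to zero.

At any remaining point with $r(x)<1$, let $t$ be the smallest grid value strictly above $r(x)$. For large $n$, (4) gives $\bar r_n(x)\le r(x)+1/L+\sqrt{\beta_n}$. Points with $r(x)=1$ are never overestimated. So $\limsup_n\int(\bar r_n-r)_+\,d\nu\le1/L$ for every $f$ and $L$. Lemma A.1 now gives (c).

**(c)$\Rightarrow$(d)$\Rightarrow$(a).** The first implication follows from Lemma A.1 and Proposition 4.1. The second holds because screening problems are exploratory and have known dynamics.

**(a)$\Rightarrow$(b).** Take $m=\nu$.

*Step 1: the learner's responses.* Fix a rational $t\in(0,1]$ with $\min(r,t)\in\mathcal R$ for all $r\in\mathcal R$. Fix a set $B$ on which some $r_B\in\mathcal R$ equals $t$, and fix $\epsilon\in(0,1)$.

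For each rational $\delta\in(0,t]$, choose a consistent learner for the screening problem $(B,b)$ with $b=t-\epsilon\delta$. For $g:\mathcal X\to[0,1]$, consider data with pattern $f=g\mathbf 1_B$ and Bernoulli$(t)$ labels. Let $F^\delta_n[g](x)$ be the probability that the resulting policy accepts $x$.

Logged actions and next states are independent of the records, so they count as internal randomness. By Lemma A.2, each set
$$\mathcal V_{\delta,N}=\Big\{0\le g\le1:\ \int_BF_n^\delta[g]\,(1-g)\,d\nu\le3\epsilon\ \text{ for all }n\ge N\Big\}$$
is weakly compact.

*Step 2: these sets contain every level set.* Let $r\in\mathcal R$ and $A=\{r\ge t\}$. Choose $\delta$ with $\nu(t-\delta<r<t)\le\epsilon$.

Run the learner with reward $r'=\min(r,t)$, pattern $\mathbf 1_{A\cap B}$ and Bernoulli labels. All labels have mean $t$, so the acceptance probability is $F_n=F_n^\delta[\mathbf 1_A]$. We have $r'-b\le\epsilon\delta$ everywhere, and $r'-b\le\epsilon\delta-\delta$ on $\{r\le t-\delta\}$. Therefore
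$$\mathbb EJ_{r'}(\hat\pi_n)-b=\int_BF_n\,(r'-b)\,d\nu\le\epsilon\delta-\delta\int_{B\cap\{r\le t-\delta\}}F_n\,d\nu .$$
Since $J^\dagger\ge b$, consistency forces the last integral to have limit superior at most $\epsilon$. Thus $\limsup_n\int_{B\setminus A}F_n\,d\nu\le2\epsilon$, and $\mathbf 1_A\in\mathcal V_{\delta,N}$ for some $N$.

*Step 3: every member nearly fills its support.* Let $g\in\mathcal V_{\delta,N}$. Run the learner with reward $r_B$, pattern $g\mathbf 1_B$ and Bernoulli labels. Now
$$J^\dagger=b+(t-b)\,\nu(B\cap\{g>0\}),\qquad \mathbb EJ_{r_B}(\hat\pi_n)=b+(t-b)\int_BF_n^\delta[g]\,d\nu .$$
Consistency and the definition of $\mathcal V_{\delta,N}$ give
$$\nu(B\cap\{g>0\})\le\liminf_n\int_BF_n^\delta[g]\,d\nu\le\int_Bg\,d\nu+3\epsilon .$$
Equivalently,
$$\int_{B\cap\{g>0\}}(1-g)\,d\nu\le3\epsilon. \tag{5}$$

*Step 4: covering the whole space.* We claim the following for every rational $t\in(0,1]$ and $\epsilon\in(0,1)$. The functions $\mathbf 1\{r\ge t\}$, $r\in\mathcal R$, lie in countably many weakly compact sets of $[0,1]$-valued functions on which $\int_{g>0}(1-g)\,d\nu\le4\epsilon$.

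For a clipping-closed class, apply Steps 1–3 with $B=\mathcal X$ and $r_B\equiv t$.

For a binary class, all levels give the same set, so take $t=1$. Choose $r_1,r_2,\ldots\in\mathcal R$ whose success sets have a union $U$ of maximal measure. Every success set in the class lies in $U$ up to a null set. Put
$$B_i=\{r_i=1\}\setminus\bigcup_{j<i}\{r_j=1\},$$
and choose $I$ with $\nu(\bigcup_{i>I}B_i)\le\epsilon$.

Apply Steps 1–3 to each of $B_1,\dots,B_I$ with $\epsilon/I$ in place of $\epsilon$. Intersect one resulting set for each $i$ with $\{0\le g\le\mathbf 1_U\}$. There are countably many such intersections, and they contain every $r\in\mathcal R$. Summing (5) bounds the integral on each by $3\epsilon+\epsilon$.

*Step 5: the common rate.* Apply Lemma A.3 to the pairs $(g,1-g)$ from these sets, over all rational $t$ and $\epsilon$. We obtain one sequence $\beta_n$ such that $\Psi_{n,\beta_n}(\mathbf 1_A,\mathbf 1_{A^c})\to0$ for every $A=\{r\ge t\}$.

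A cell with $\nu(C\cap A)\ge\beta_n\nu(C)$ contributes exactly $\nu(C\setminus A)$ to this sum. The measure in (b) is therefore at most $\Psi_{n,\beta_n}(\mathbf 1_A,\mathbf 1_{A^c})$. ∎

### A.4 Dominance: Proof of Theorem 4.3

A *level* is a function $\mathcal X\to\mathbb Q\cap[0,2]$ that is constant on the cells of some $\mathcal P_j$. There are countably many levels.

*Step 1: compact sets.* Fix a predictor, levels $\ell<t$, positive integers $M,N$, and a rational $q>0$. Put $T_n[p](x)=\Pr_p(\hat r_n(x)>\ell(x))$. Consider all $(p,h)$ with components in $[0,2M]$ such that $p$ defines a probability law and
$$p_1\ge t\,(p_0+p_1),\qquad\int T_n[p]\,h\,dm\le q\quad\text{for all }n\ge N .$$
This set is weakly compact by Lemma A.2. So is its image $\mathcal W$ under $(p,h)\mapsto(g,h)$, where $g=p_0+p_1$.

Each such $p$ comes from an instance with bounded density whose reward $p_1/g$ is at least $t$ on $\{g>0\}$. On that instance,
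$$\min(t-\ell)\int g\,(1-T_n[p])\,dm\le\mathrm{Bias}_n\to0 .$$
Hence $T_n[p]\to1$ in $m$-measure on $\{g>0\}$. It follows that $\int_{g>0}h\,dm\le q$ on $\mathcal W$.

Apply Lemma A.3 to all these sets, over all predictors in the collection. Take any schedule adapted to the resulting $\beta$.

*Step 2: locating an instance.* Fix a predictor, a density $u=d\nu/dm\le M$ and a reward $r$. Write $X=\mathrm{Ex}_{\rm pred}(\nu,r)$. Use the pattern $f=\mathbf 1\{r\ge t\}$, Bernoulli labels and $h=u(\ell-r)_+$. Then
$$\int T_n[p]\,h\,dm=\mathbb E\int\mathbf 1\{\hat r_n>\ell\}(\ell-r)_+\,d\nu\le\mathrm{Over}_n .$$
For each rational $q>X$, the pair $(g,h)$ therefore belongs to $\mathcal W$ for some $N$. Consequently, for all levels $\ell<t$,
$$\limsup_n\sum_{C\in\mathcal P_n}\min\Big\{\frac{\nu(C\cap\{r\ge t\})}{\beta_n},\ \int_C(\ell-r)_+\,d\nu\Big\}\le X. \tag{6}$$
This statement involves no labeling pattern. We now apply it to UDS with an arbitrary $f$.

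*Step 3: binary rewards.* Let $r=\mathbf 1_A$. On a cell $C$, we have $\bar r_n\le\min\{1,\nu(C\cap A)/(\lambda_n\nu(C))\}$. Since $\lambda_n\ge\beta_n$ for large $n$,
$$\int(\bar r_n-r)_+\,d\nu\le\sum_C\min\Big\{\frac{\nu(C\cap A)}{\beta_n},\ \nu(C\setminus A)\Big\}.$$
Use (6) with $t\equiv1$ and a constant rational $\ell\in(0,1)$. The limit superior of the right side is at most $X/\ell$. Let $\ell\uparrow1$.

*Step 4: general rewards.* Fix rationals $\tau\in(0,1]$ and $\eta\in(0,\tau/4)$. By martingale convergence, there is a $[0,1]$-valued level $r_0$ with $\nu(|r-r_0|>\eta)\le\eta$. Put $\ell=r_0+\tau-3\eta$ and $t=\ell+\eta$.

For large $n$, consider a cell on which $\bar r_n>t+\eta$. By (4),
$$\frac{\nu(C\cap\{r\ge t\})}{\beta_n}\ge\frac{\eta\,\nu(C)}{\sqrt{\beta_n}}\ge2\nu(C).$$
This cell therefore contributes $\int_C(\ell-r)_+\,d\nu$ to (6).

Wherever $|r-r_0|\le\eta$ and $\bar r_n>r+\tau$, we have both $\bar r_n>t+\eta$ and $\ell-r\ge\tau-4\eta$. Hence
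$$\limsup_n\nu(\bar r_n-r>\tau)\le\eta+\frac X{\tau-4\eta}.$$
Let $\eta\downarrow0$, and extend to real $\tau$ by monotonicity. The reverse Fatou lemma gives
$$\limsup_n\int(\bar r_n-r)_+\,d\nu\le\int_0^1\min(1,X/\tau)\,d\tau=X\ln(e/X).$$
Lemma A.1 transfers both bounds to $\hat r_n$. ∎

### A.5 Cases I–IV and Proof of Corollary 4.4

We use the diagonal fact that countably many sequences tending to zero are all eventually dominated by a single sequence tending to zero.

**Case I.** The set $\{r\ge t\}$ is closed. The cell of any point outside it eventually misses it. Bounded convergence gives (b).

**Case II.** For a totally bounded class, $\delta_n:=\sup_r\|E_nr-r\|_{L^1(\nu)}\to0$, because the $E_n$ are contractions converging strongly to the identity. On a cell where $r$ has mean $r_C$,
$$z_C\le r_C\int_Cf\,d\nu+\int_C|r-r_C|\,d\nu .$$
Thus $\int(\bar r_n-r)_+\,d\nu\le\delta_n(1+1/\lambda_n)$. For a countable union, choose a schedule that eventually dominates each class's $\sqrt{\delta_n}$.

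**Case III.** Given a schedule and $\epsilon\in(0,1)$, choose $n_1<n_2<\cdots$ with $\sum_i\sqrt{\lambda_{n_i}}\le\epsilon$. In every cell of $\mathcal P_{n_i}$, place an open cube of relative volume $\sqrt{\lambda_{n_i}}$. The union $A$ of all these cubes is open and has measure at most $\epsilon$.

Take $r=f=\mathbf 1_A$. Then $\bar r_{n_i}\ge1/(1+\sqrt{\lambda_{n_i}})$ everywhere, so $\mathrm{Ex}_{\rm UDS}(\nu,\mathbf 1_A)\ge1-\epsilon$. Hence (c) fails, and so does (a).

**Case IV.** Each class satisfies (b). A sequence that eventually dominates all their rates satisfies (b) for the union.

**Proof of Corollary 4.4.** Take the schedule from Theorem 4.3. Apply Case III with $\epsilon=1/j$, $j\ge2$, to obtain sets $A_j$. The theorem gives $\mathrm{Ex}_{\rm pred}(m,\mathbf 1_{A_j})\ge1-1/j$. By the proof of Case II, a larger schedule has zero exploitability on every $\mathbf 1_{A_j}$. That schedule still satisfies Theorem 4.3. ∎

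**A real-valued counterexample.** Let $\Theta$ be the irrationals in $[0,1/8]$. Every nonempty Polish space is a continuous image of $\Theta$. So there is a continuous surjection $\theta\mapsto A_\theta$ onto the Lebesgue measure algebra of $[0,1]$. The class $\{\theta+\frac12\mathbf 1_{A_\theta}\}$ violates (b) at $t=1/4$, by Case III.

It nevertheless satisfies (a). If there are no labels, predict zero. Otherwise, note that $\theta=r-\frac12\mathbf 1\{r>1/4\}$ at every point. Substituting the estimate (1) at a held-out labeled point estimates $\theta$ consistently, by Lemma A.1. Round this estimate to a countable dense subset of $\Theta$. Continuity then recovers $r$ in $L^1$, and Proposition 4.1 applies.

### A.6 Finite Samples: Proof of Proposition 4.5

Let $L=1/\lambda$, so that $\lambda\le\sqrt\alpha$ and $L\alpha\le2\sqrt\alpha$. Write $\hat{\mathbb E}$ for the average over the $N$ transitions. Comparing $\hat r$ with $g\equiv1$ in (3) gives $k\le L$ and $\hat{\mathbb E}[z(1-\hat r)]\le\lambda$.

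Let $g^*\in\mathcal G$ be the output for the true labeling, and let $D=(\hat r-g^*)_+$. Comparing $\hat r$ with $\min(\hat r,g^*)$ gives
$$\lambda\,\hat{\mathbb E}[(1-z)D]\le\hat{\mathbb E}[zD]+\lambda^2 .$$
We have $z\le r$, $D\le1-g^*$ and $\hat r\le D+g^*$. Therefore
$$\hat{\mathbb E}[(1-r)\hat r]\le L\,\hat{\mathbb E}|g^*-r|+\lambda .$$

Put $\psi_g=z(1-g)+(1-r)g\in[0,1]$. Its population mean $\mu_g$ is the sum of the two errors of $g$. The bounds above give $\mathbb E\,\hat{\mathbb E}\psi_{\hat r}\le2\lambda+L\alpha\le4\sqrt\alpha$.

Condition on $\mathcal G$. Since $e^{-v}\le1-v/2$ on $[0,1]$, each fixed $g$ satisfies $\mathbb E\exp\big(N(\mu_g/2-\hat{\mathbb E}\psi_g)\big)\le1$. There are at most $(2^n+1)^L\le e^{(n+1)L}$ candidates with $k\le L$. By Jensen's inequality,
$$\mathbb E\max_g\big(\mu_g-2\hat{\mathbb E}\psi_g\big)\le\frac{2(n+1)L}N\le4\sqrt\alpha .$$
Hence $\mathrm{Bias}+\mathrm{Over}=\mathbb E\mu_{\hat r}\le12\sqrt\alpha$. ∎
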